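# A SHORT PROOF OF FRANÇOIS'S INEQUALITY FOR THE EIGENVALUES OF CONCENTRATED MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a reversible Markov chain on a finite set, with symmetric isoperimetric constant $\bar\phi$, in which one state has stationary probability $\pi_*>1/2$. We prove in a few lines, from the definitions, that every eigenvalue $\lambda<1$ satisfies $1-\lambda^2\ge(2\pi_*-1)^2\bar\phi^2$. This contains the inequality established by François (2000) for $\pi_*>0.7044\ldots$. Shifting the eigenfunction by a constant replaces the factor $(2\pi_*-1)^2$ by $2\pi_*-1$, which is optimal. François's comparison and Metropolis–Hastings estimates follow, at every level of concentration above $1/2$.

*Keywords:* Reversible Markov chain; eigenvalues; isoperimetric constant; Cheeger's inequality; Metropolis–Hastings dynamics

2020 Mathematics Subject Classification: Primary 60J10; Secondary 15A42, 65C05

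## 1. Introduction

A function $H$ on a finite set can be minimized by running a reversible Markov chain whose stationary distribution is proportional to $\exp(-H/T)$. If the minimizer $i_*$ is unique and the temperature $T$ is low, most of the stationary mass sits at $i_*$. The running time of such a procedure depends on the distance from the nontrivial eigenvalues to both $1$ and $-1$.

The usual isoperimetric constants control, in general, only the distance to $1$. François [6] showed that they control both distances once the mass of $i_*$ exceeds a threshold close to $0.7$. His proof compares a step of the chain with a pair of independent samples. It then invokes a moment inequality of Lawler and Sokal [9], and ends with an estimate of the $L^1$ norm of an eigenfunction.

This note shows that these three steps can be omitted. Given an eigenfunction $f$, we keep only those level sets $\{f^2>t\}$ which do not contain $i_*$. On such sets the isoperimetric inequality gives a bound that is linear in the measure of the set, and so it can be integrated at once. The resulting inequality is stronger than that of [6], and holds whenever the mass of $i_*$ exceeds $1/2$.

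Section 2 reviews earlier work and states the results. The whole proof of François's theorem is in Section 3.1. The rest of Section 3 gives the optimal constant and a comparison estimate, and Section 4 treats the Metropolis–Hastings dynamics. Section 5 compares the two proofs.

## 2. Background and statement of the main results

### 2.1. Previous results

Let $E=\{1,\dots,n\}$, $n\ge2$, and let $\pi$ be a positive probability distribution on $E$. Throughout, $P=(p(i,j))$ is a transition matrix which is reversible with respect to $\pi$, meaning that $a(i,j)=\pi(i)p(i,j)$ is symmetric. Its eigenvalues are $1=\lambda_1\ge\dots\ge\lambda_n\ge-1$, and we put $\rho(P)=\max\{\lambda_2,|\lambda_n|\}$. See [4] for bounds on the distance to stationarity in terms of $\rho(P)$. The *symmetric isoperimetric constant* is

$$
\bar\phi=\min_{\varnothing\ne S\subsetneq E}\ \frac{\sum_{i\in S,\,j\notin S}a(i,j)}{\pi(S)(1-\pi(S))}. \tag{1}
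$$

We fix a state $i_*$ and write $\pi_*=\pi(i_*)$.

Isoperimetric bounds on $\lambda_2$, modelled on Cheeger's inequality [2], are due to Lawler and Sokal [9] and to Sinclair and Jerrum [12]. To reach $\lambda_n$ for a general chain, other geometric quantities are used. These include paths of odd length [4], a modified ergodic flow [10], and dual or two-step isoperimetric constants (see [1, 13]).

For concentrated chains, the closest results are two theorems of François. The first [5], as quoted in [6, Equation (17)], states that

$$
1-\rho(P)^2\ge(2-1/\pi_*)^2\phi^2\qquad\text{if }\pi_*>1/2. \tag{2}
$$

Here $\phi$ is defined as in (1), but without the factor $1-\pi(S)$. The minimum in (1) is attained at a set containing $i_*$, so $\phi\le(1-\pi_*)\bar\phi$. Hence (2) degenerates as $\pi_*\to1$.

The second does not have this defect, and is the subject of this note. Let $v_*$ be the real root of $v^3+2v^2=2$, which is written in radicals in [6, Equation (19)]. One has $v_*^2=0.7044\ldots$. Theorem 3.1 of [6] states that, if $\pi_*>v_*^2$, then every eigenvalue $\lambda<1$ satisfies

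$$
1-\lambda^2\ge K_*^2\bar\phi^2,\qquad K_*=1-\sqrt{1-\pi_*}\,(1+\sqrt{\pi_*}). \tag{3}
$$

We know of no earlier proof of (3) other than the original one.

### 2.2. Main results

Assume that $\pi_*>1/2$, and let $\lambda<1$ be an eigenvalue of $P$. The short argument gives (Theorem 3.1)

$$
1-\lambda^2\ge(2\pi_*-1)^2\bar\phi^2.
$$

This implies (3) for all $\pi_*\ge2/3$ (Corollary 3.1). The same argument, applied to a shifted eigenfunction, gives (Theorem 3.2)

$$
1-\lambda^2\ge(2\pi_*-1)\bar\phi^2,
$$

with equality for a two-state chain at each $\pi_*\in(1/2,1)$. Theorems 3.3 and 4.1 carry this bound over to the comparison of two irreducible chains and to the Metropolis–Hastings dynamics, still for $\pi_*>1/2$.

## 3. Geometric inequalities for the eigenvalues of a concentrated chain

### 3.1. The Cheeger-like estimate

Let $(X,Y)$ be two consecutive states of the stationary chain, so that $\mathbb P(X=i,Y=j)=a(i,j)$. Both $X$ and $Y$ have distribution $\pi$.

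**Theorem 3.1.** *Let $P$ be reversible with respect to $\pi$, and assume that $\pi_*>1/2$. Then every eigenvalue $\lambda<1$ of $P$ satisfies*

$$
1-\lambda^2\ge(2\pi_*-1)^2\bar\phi^2. \tag{4}
$$

**Corollary 3.1** (François's theorem). *Inequality (3) holds whenever $\pi_*\ge2/3$, and in particular whenever $\pi_*>v_*^2$.*

*Proof.* Put $u=1-\pi_*$. Since $u\le1/3<\pi_*^2\le\pi_*$, we have

$$
2u\le\sqrt u\,(1+\sqrt{\pi_*})\le2\sqrt u\le2\pi_*.
$$

Thus $|K_*|\le2\pi_*-1$, and (4) implies (3). ∎

The theorem rests on the classical level-set argument, started at the value taken at $i_*$.

**Lemma 3.1.** *For every function $h:E\to\mathbb R$,*

$$
\tfrac12\,\mathbb E|h(X)-h(Y)|\ge\pi_*\bar\phi\,\bigl(\mathbb E\,h(X)-h(i_*)\bigr). \tag{5}
$$

*Proof.* For $t\ge h(i_*)$, the complement of $\{h>t\}$ contains $i_*$, so it has mass at least $\pi_*$. By (1),

$$
\mathbb P\bigl(h(Y)\le t<h(X)\bigr)\ge\pi_*\bar\phi\;\mathbb P\bigl(h(X)>t\bigr).
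$$

Integrate over $t\ge h(i_*)$. The left side gives at most $\mathbb E(h(X)-h(Y))^+$, which equals $\frac12\mathbb E|h(X)-h(Y)|$ by symmetry. The right side gives $\pi_*\bar\phi\,\mathbb E(h(X)-h(i_*))^+$, and $x^+\ge x$. ∎

*Proof of Theorem 3.1.* Take a real function $f$ with $Pf=\lambda f$ and $\mathbb Ef^2(X)=1$. Then $\mathbb E(f(X)\pm f(Y))^2=2\pm2\lambda$. Since $\lambda\ne1$, the functions $1$ and $f$ are orthonormal in $L^2(\pi)$. Bessel's inequality for the indicator of $\{i_*\}$ reads $\pi_*^2+\pi_*^2f^2(i_*)\le\pi_*$, that is,

$$
\pi_*f^2(i_*)\le1-\pi_*. \tag{6}
$$

Now use in turn the Cauchy–Schwarz inequality for the product $(f(X)-f(Y))(f(X)+f(Y))$, Lemma 3.1 with $h=f^2$, and (6):

$$
\sqrt{1-\lambda^2}\ \ge\ \tfrac12\,\mathbb E|f^2(X)-f^2(Y)|\ \ge\ \pi_*\bar\phi\,\bigl(1-f^2(i_*)\bigr)\ \ge\ (2\pi_*-1)\bar\phi. \tag{7}
$$

Squaring gives (4). ∎

This completes the proof of François's theorem. Nothing below is needed for it.

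### 3.2. The optimal constant

The first inequality in (7) is wasteful on the event $X=Y=i_*$. A shift of $f$ recovers the loss.

**Theorem 3.2.** *Let $P$ be reversible with respect to $\pi$, and assume that $\pi_*>1/2$. Then every eigenvalue $\lambda<1$ of $P$ satisfies*

$$
1-\lambda^2\ge(2\pi_*-1)\bar\phi^2. \tag{8}
$$

*For each $\pi_*\in(1/2,1)$, equality holds for an ergodic chain on two states.*

*Proof.* Take $f$ as before, and put

$$
r=\sqrt{2\pi_*-1},\qquad b=\frac{f(i_*)}{1+r},\qquad g=f-rb.
$$

Then $g(i_*)=b$ and $\mathbb Eg^2(X)=1+r^2b^2$. By (6) and the identity $1-\pi_*=(1-r^2)/2$,

$$
\pi_*\bigl(\mathbb Eg^2(X)-g^2(i_*)\bigr)=\pi_*-\frac{1-r}{1+r}\,\pi_*f^2(i_*)\ge\frac{1+r^2}{2}-\frac{(1-r)^2}{2}=r. \tag{9}
$$

The event $X=Y=i_*$ has probability at least $1-2(1-\pi_*)=r^2$. Therefore

$$
\mathbb E\bigl[(g(X)+g(Y))^2\,\mathbf 1_{X\ne Y}\bigr]\le(2+2\lambda+4r^2b^2)-4r^2b^2=2+2\lambda, \tag{10}
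$$

while $\mathbb E(g(X)-g(Y))^2=2-2\lambda$. The Cauchy–Schwarz inequality on $\{X\neq Y\}$, Lemma 3.1 and (9) give

$$
\sqrt{1-\lambda^2}\ge\tfrac12\,\mathbb E|g^2(X)-g^2(Y)|\ge r\bar\phi.
$$

For equality, take $E=\{1,2\}$, $i_*=1$, $p(1,2)=(1-\pi_*)/\pi_*$ and $p(2,1)=1$. Then $\bar\phi=1/\pi_*$ and $\lambda_2=1-1/\pi_*$, so both sides of (8) equal $(2\pi_*-1)/\pi_*^2$. ∎

### 3.3. Comparison of two chains

Let $P_1$ and $P_2$ be irreducible and reversible with respect to $\pi$. Write $a_s$ and $\bar\phi_s$ for the quantities attached to $P_s$. An edge $(k\to\ell)$ is an ordered pair of distinct states with $a_1(k,\ell)>0$. For each ordered pair $i\ne j$, choose a self-avoiding path $\gamma_{ij}$ of edges from $i$ to $j$, and set

$$
A=\max_{(k\to\ell)}\ \sum_{\gamma_{ij}\ni(k\to\ell)}\frac{a_2(i,j)}{a_1(k,\ell)}. \tag{11}
$$

The next statement contains [6, Theorem 3.2]. It follows from the canonical path argument of Jerrum and Sinclair [8], with no further work on eigenfunctions.

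**Theorem 3.3.** *Let $P_1$ and $P_2$ be as above, and assume that $\pi_*>1/2$. Then every eigenvalue $\lambda<1$ of $P_1$ satisfies*

$$
1-\lambda^2\ge(2\pi_*-1)\,\bar\phi_2^{\,2}/A^2. \tag{12}
$$

*Proof.* A path from a set $S$ to its complement uses an edge leaving $S$. Hence

$$
\sum_{i\in S,\,j\notin S}a_2(i,j)\le A\sum_{k\in S,\,\ell\notin S}a_1(k,\ell).
$$

Thus $\bar\phi_1\ge\bar\phi_2/A$, and Theorem 3.2 applies. ∎

The choice $p_2(i,j)=\pi(j)$ has $\bar\phi_2=1$, and yields [6, Theorem 3.3].

## 4. Application to the Metropolis–Hastings dynamics

Let $H\ge0$ vanish at $i_*$ only, and let $\pi_T(i)=e^{-H(i)/T}/Z_T$ be the Gibbs distribution. Take a symmetric irreducible transition matrix $(q(i,j))$ and a function $F:(0,1]\to(0,1]$. The Metropolis–Hastings matrix $P_T$ is determined by

$$
\pi_T(k)p_T(k,\ell)=q(k,\ell)\,\min\{\pi_T(k),\pi_T(\ell)\}\,F\bigl(e^{-|H(k)-H(\ell)|/T}\bigr),\qquad k\ne\ell. \tag{13}
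$$

Let $q_*$ and $F_*$ be the minima, over the edges of $P_T$, of the first and last factors on the right.

The elevation of a path is the largest value of $H$ on it. Let $H_{ij}$ be the least elevation of a path from $i$ to $j$. Following Holley and Stroock [7], put

$$
m=\max_{i,j}\{H_{ij}-H(i)-H(j)\}.
$$

Choose each $\gamma_{ij}$ with elevation at most $m+H(i)+H(j)$, and let $b_\Gamma$ be the largest number of these paths through one edge. The following statement contains [6, Theorem 4.1].

**Theorem 4.1.** *Let $1/2<\alpha<1$ and*

$$
0<T\le\frac{\min_{i\ne i_*}H(i)}{\log\bigl(\alpha(n-1)/(1-\alpha)\bigr)}. \tag{14}
$$

*Then*

$$
1-\rho(P_T)^2\ge(2\alpha-1)\Bigl(\frac{q_*F_*}{\alpha\,b_\Gamma}\Bigr)^2e^{-2m/T}. \tag{15}
$$

*Proof.* Condition (14) gives $Z_T\le1/\alpha$, so $\pi_*=1/Z_T\ge\alpha$. Take $P_1=P_T$ and $p_2(i,j)=\pi_T(j)$. If $(k\to\ell)$ lies on $\gamma_{ij}$, then

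$$
\frac{\pi_T(i)\pi_T(j)}{\min\{\pi_T(k),\pi_T(\ell)\}}=\pi_*\,e^{(\max\{H(k),H(\ell)\}-H(i)-H(j))/T}\le\pi_*e^{m/T}.
$$

Hence $A\le b_\Gamma\pi_*e^{m/T}/(q_*F_*)$. Apply Theorem 3.3, and note that $(2x-1)/x^2$ increases on $(0,1]$. ∎

## 5. Discussion

The tools used in Section 3.1 are old. Lemma 3.1 is a form of the $L^1$ isoperimetric inequality centred at a median, familiar from proofs of Cheeger's inequality [9, 11, 12]. The Cauchy–Schwarz step is classical (see [3]) and is Equation (44) of [6]. Estimate (6) is Equation (36) of [6], derived here from Bessel's inequality. The factor $2-1/\pi_*$ in (2) is exactly the lower bound that (6) gives for $1-f^2(i_*)$, so the argument of [5] may well be related to ours. We know that paper only through its abstract and the account in [6].

The simplification lies in the middle of (7). In [6], all the level sets of $f^2$ are kept, each with its quadratic weight $\pi(S)(1-\pi(S))$. The integral is then a multiple of $\mathbb E|f^2(X)-f^2(X')|$, where $X'$ is an independent copy of $X$. Bounding it from below takes two further results:

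- the inequality $\mathbb E|f^2(X)-f^2(X')|\ge2(1-\mathbb E|f(X)|)$, which [6, Lemma 3.2] quotes from [9];
- an upper bound on $\mathbb E|f(X)|$, which [6, Lemma 3.1] obtains from (6) by another use of the Cauchy–Schwarz inequality.

The cubic threshold $v_*^2$ is the point at which the combined bound becomes positive. Once the levels below $f^2(i_*)$ are discarded, neither result is needed. The normalization $\mathbb Ef^2(X)=1$ and (6) suffice, and they treat positive and negative eigenvalues together.

Finally, [6, Section 5] asks about lower levels of concentration, such as $0.5$. Theorem 3.2 covers every level above $1/2$. At $\pi_*=1/2$, no inequality $1-\lambda^2\ge c\,\bar\phi^2$ holds with a universal $c>0$. Indeed, the ergodic two-state chain with $p(1,2)=p(2,1)=s\in(0,1)$ has $\bar\phi=2s$ and $\lambda_2=1-2s$, so that $(1-\lambda_2^2)/\bar\phi^2=(1-s)/s$ tends to $0$ as $s\to1$.
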